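\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\begin{center}
{\Large\textbf{The Mean of the Randomized Multilevel Estimator for\\[2pt] Partially Observed McKean-Vlasov Diffusions: A Short Proof}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jasra, Maama and Tempone introduced a randomized multilevel estimator for the static parameters of a partially observed McKean-Vlasov diffusion. Their main theorem is that its mean is the root of the approximate score at the finest level. We give a short, self-contained proof, based on one regeneration event of the conditional particle filter and on elementary martingale estimates. It needs no Poisson equation, no dissipativity of the diffusion and no external convergence theorem for stochastic approximation. The hypotheses as originally printed are contradictory. We work under satisfiable ones, and state the conditions that the original argument uses implicitly.

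\smallskip\noindent\textbf{Keywords}: McKean-Vlasov diffusions, Markovian stochastic approximation, conditional particle filter, randomized multilevel Monte Carlo.
\end{abstract}

\section{Introduction}

We revisit maximum likelihood estimation for a McKean-Vlasov stochastic differential equation that is observed, with noise, at finitely many times. Neither the likelihood nor the law that enters the drift can be computed. Jasra, Maama and Tempone \cite{jmt} replace the law by a particle system and follow an approximate score by Markovian stochastic approximation (MSA), driven by a conditional particle filter (CPF) \cite{adh}. They then randomize the level of discretization and the number of iterations, in the manner of \cite{ajr,rg}. Their main result \cite[Theorem 3.1]{jmt} is that the mean of this estimator is the root $\theta_\star^L$ of the approximate score at the finest level $L$.

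The existing proof has three layers. In \cite{jmt}, drift, minorization and H\"older estimates are derived for one Euler step, by Gaussian calculations under a dissipativity condition. These are to be passed to the CPF by repeating the analysis of Awadelkarim, Jasra and Ruzayqat \cite{ajr} for ordinary diffusions. That analysis verifies the conditions of the convergence theorem of Andrieu, Moulines and Priouret \cite{amp}, which rests on the regularity in $\theta$ of the solution of a Poisson equation. The later paper \cite{cjmt} also goes through \cite{amp}, and the refinement of \cite{amp} in \cite{fmsv} again uses the Poisson equation. We know of no other proof.

Our starting point is that, with probability bounded away from zero, the CPF never selects its reference path. This event makes the chain mix. It also bounds the moments, because every step of the output path is either copied from the reference or freshly drawn. Looking back a fixed number of iterations then turns the noise of the MSA into finitely many bounded martingale differences and a small remainder. In summary:
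\begin{itemize}
\item One lemma about the CPF replaces the first two layers. It needs neither dissipativity nor a diagonal diffusion matrix.
\item A direct argument replaces the third layer. Continuity in $\theta$ suffices, and the step sizes need not be monotone.
\item Convergence is required only at level $L$, since the lower levels cancel exactly.
\end{itemize}

The statement needs some care. Two of the hypotheses printed in \cite{jmt} cannot be satisfied, so the theorem, read literally, is vacuously true. We make no use of this: we delete one of them and correct the other. We also state two conditions that are not listed in \cite{jmt} but are needed there to apply \cite{amp}, namely stability of the root and square integrability of the bound on the score. Finally, we specify which invariant law defines the root and in what sense the mean exists. Section \ref{sec:theory} goes through these points.

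Several of our tools are known. Uniform ergodicity of the CPF with bounded weights is due to \cite{alv,cs,ldm}, and was combined with continuity of the kernel to study stochastic approximation in \cite{ll}. Averaging over a fixed lag is classical in stochastic approximation \cite{ky} and in adaptive Monte Carlo \cite{hst}. The argument that reprojections stop goes back to \cite{cz,amp}, and the final telescoping is that of \cite{rg,ajr}. Our part is the drift function in Lemma \ref{lem:cpf} and the assembly of these ideas into a short complete proof.

Section \ref{sec:problem} recalls the model, and Section \ref{sec:meth} the estimator and the theorem. Appendix \ref{app} contains the assumptions, the proof and three examples.

\section{Problem Formulation}\label{sec:problem}

\subsection{Model}

For $\theta\in\Theta\subset\R^{d_\theta}$, the signal starts from a fixed $x_0\in\R^d$ and solves
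$$
dX_t=a_\theta(X_t,\mu_{t,\theta})\,dt+\sigma(X_t)\,dW_t ,
$$
where $\mu_{t,\theta}$ is the law of $X_t$. Here $a_\theta(x,\mu)$ abbreviates $a_\theta(x,\overline\xi_\theta(x,\mu))$, with $\overline\xi_\theta(x,\mu)=\int\xi_\theta(x,x')\mu(dx')$. Given the signal, the observations at times $t=1,\dots,T$ are independent with densities $G_\theta(X_t,\cdot)$. Their values $y_1,\dots,y_T$ are fixed throughout. We put $\Sigma=\sigma\sigma^\top$, and all functions are Borel measurable.

\subsection{Time Discretization}

At level $l\in\{0,\dots,L\}$ let $\Delta=2^{-l}$ and $J=T/\Delta$. An \emph{Euler step} from $x$, with input measure $\mu$, moves to
$$
x+\Delta a_\theta(x,\mu)+\sqrt\Delta\,\sigma(x)Z,\qquad Z\sim\mathcal N_d(0,I_d).
$$
A \emph{path} is a vector $u=(x_1,\dots,x_J)$, in which $x_k$ is the position at time $k\Delta$. We write $|u|=\max_{1\le k\le J}\|x_k\|$. The level is left out of the notation when only one is involved.

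\section{Methodology and Theory}\label{sec:meth}

The algorithm in this section is that of \cite{jmt}.

\subsection{Approximating the Laws and the Smoother}

A \emph{cloud} at $\theta$ consists of $N_l$ particles that start at $x_0$ and make $J$ Euler steps, each with the current empirical measure as input. The \emph{smoother} $\overline\pi_\theta$ is the law of an Euler path whose inputs come from a cloud, reweighted by $\prod_{t}G_\theta(x_{t/\Delta},y_t)$. Fix $M\ge2$. Given a reference path $u$, one iteration does the following.
\begin{enumerate}
\item Draw a cloud at $\theta$.
\item Move $M-1$ \emph{free} particles from $x_0$ by Euler steps, with inputs from this cloud. At each time $t=1,\dots,T-1$, every free particle makes a \emph{selection}. That is, it picks one of the $M$ current paths (the free ones and the reference), with probability proportional to $G_\theta(\cdot,y_t)$ at the current position, and continues from it. One more selection at time $T$ gives the output path $u'$.
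\item Draw new independent clouds at $\theta$ and at $\theta-\Delta e_j$, $j=1,\dots,d_\theta$, where $e_j$ is the $j$th unit vector. Collect their empirical measures in $\zeta'$.
\end{enumerate}
This defines a Markov kernel $K_\theta$ on states $s=(u,\zeta)$. The approximate score, called $\widehat H_l^{N_l}$ in \cite{jmt}, is
\begin{equation}\label{eq:H}
H(\theta,s)=\sum_{t=1}^T\nabla_\theta\log G_\theta(x_{t/\Delta},y_t)+\sum_{k=0}^{J-1}(\widehat\nabla_\theta a_k)^\top\Sigma(x_k)^{-1}(x_{k+1}-x_k-\Delta a_k).
\end{equation}
Here $a_k$ is the drift at $x_k$ computed from $\zeta$, and $\widehat\nabla_\theta a_k$ is its Jacobian with the derivatives of $\overline\xi_\theta$ replaced by finite differences. Lemma \ref{lem:cpf} shows that $K_\theta$ has a unique invariant law $\pi_\theta$. We set
\begin{equation}\label{eq:h}
h(\theta)=\int H(\theta,s)\,\pi_\theta(ds),
\end{equation}
and $\theta_\star^l$ denotes the root of $h$ at level $l$.

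\subsection{Stochastic Approximation}

As in \cite{jmt}, the theory concerns the recursion with reprojection \cite{amp}. Let $\Theta_0\subset\Theta_1\subset\cdots$ be compact subsets of $\Theta$ whose interiors cover $\Theta$. Let $\gamma_n>0$ and $b_n\in(0,\infty]$ satisfy
$$
\sum_n\gamma_n=\infty,\qquad\sum_n\{\gamma_n^2+(\gamma_n/b_n)^2\}<\infty .
$$
\emph{Procedure 1} starts from a fixed $\theta_0\in\Theta_0$ and an Euler path $U_0$ with inputs from a cloud at $\theta_0$. At iteration $n\geq1$ it draws $S_n=(U_n,\zeta_n)\sim K_{\theta_{n-1}}(S_{n-1},\cdot)$ and proposes
$$
\widetilde\theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},S_n).
$$
The \emph{active set} is $\Theta_q$, where $q$ is the number of reprojections so far. If $\widetilde\theta_n$ lies in the active set and $\|\widetilde\theta_n-\theta_{n-1}\|<b_n$, then $\theta_n=\widetilde\theta_n$. Otherwise $\theta_n=\theta_0$, which is a \emph{reprojection}. We write $\theta^{l,n}$ for $\theta_n$ at level $l$.

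\emph{Procedure 2} runs levels $l$ and $l-1$ together, with coupled Euler steps and selections. Each component, reprojected separately, is a copy of Procedure 1 at its own level. We use nothing else about the coupling.

\subsection{Final Algorithm}

Take positive mass functions $\PP_L$ on $\{0,\dots,L\}$ and $\PP_P$ on $\{0,1,\dots\}$, and positive integers $T_0<T_1<\cdots$. Draw $l\sim\PP_L$ and $p\sim\PP_P$ independently. Run $T_p$ iterations of Procedure 2 at level $l$, or of Procedure 1 if $l=0$, and return
$$
\widehat\theta_\star=\frac{(\theta^{l,T_p}-\theta^{l-1,T_p})-(\theta^{l,T_{p-1}}-\theta^{l-1,T_{p-1}})}{\PP_L(l)\PP_P(p)} .
$$
Terms with level $-1$ or with $T_{-1}$ are zero.

\subsection{Theory}\label{sec:theory}

Assumptions (B1--5) are stated in Appendix \ref{app:ass}.

\begin{theorem}\label{thm}
Assume (B1--5) at level $L$. Then $\theta^{L,n}\to\theta_\star^L$ almost surely, and
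\begin{equation}\label{eq:main}
\sum_{p=0}^\infty\PP_P(p)\,\E[\widehat\theta_\star\mid p]=\theta_\star^L .
\end{equation}
In particular, $\E[\widehat\theta_\star]=\theta_\star^L$ whenever $\widehat\theta_\star$ is integrable. It is integrable if (B1--5) hold at every level and $T_p$ grows sufficiently fast.
\end{theorem}

This is \cite[Theorem 3.1]{jmt}, with the following three points made precise.

\emph{The hypotheses.} Assumptions (B1--5) are weaker than the satisfiable parts of (A1--6) in \cite{jmt}, apart from the stability and moment conditions mentioned in the introduction. Appendix \ref{app:disc} gives the comparison. Without stability the conclusion is false (Example \ref{ex:stab}).

\emph{The mean.} The argument in \cite{ajr,jmt} is by bounded convergence, and what it evaluates is the series \eqref{eq:main}. No more is true for arbitrary $T_p$, since $\widehat\theta_\star$ need not be integrable (Example \ref{ex:int}). Like \cite{jmt}, we prove no rates or variance bounds.

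\emph{The root.} In \cite{jmt}, $h$ is defined through the smoother $\overline\pi_\theta$, which is asserted to be invariant for the CPF. Whenever that assertion holds, the root defined there is ours. The assertion can fail (Example \ref{ex:inv}), and it is \eqref{eq:h} that governs the limit. Giving each particle its own cloud restores it, and our proof covers that variant too (Remark \ref{rem:own}).

\appendix

\section{Theoretical Results}\label{app}

\subsection{Structure and Notations}

The proof occupies Sections \ref{app:tech} and \ref{app:proof}. Beyond elementary probability, it uses only Doeblin's theorem, Pinsker's inequality, Doob's $L^2$ inequality and $L^2$ martingale convergence. Section \ref{app:ex} is not needed for it.

The letter $C$ denotes a finite constant that may depend on the level and may change from line to line. The total variation distance $\|\cdot\|_\tv$ is the supremum over events, and $\mathcal F_n$ is generated by the first $n$ iterations. We put $\Gamma_{i,j}=\sum_{i<n\le j}\gamma_n$.

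\subsection{Model Structure and Assumptions}\label{app:ass}

\begin{itemize}
\item[\textbf{(B1)}] $\Theta$ is open and bounded.
\item[\textbf{(B2)}] There are $\kappa,C_0\ge0$ and $0<\underline\sigma\le\overline\sigma<\infty$ such that, for all $\theta,x,\mu$,
$$
\|x+\Delta a_\theta(x,\mu)\|\le\kappa\|x\|+C_0,\qquad\underline\sigma^2I_d\preceq\Sigma(x)\preceq\overline\sigma^2I_d .
$$
The drift is continuous in $\theta$, uniformly over $(x,\mu)$. Here $\theta$ also ranges over the shifted sets $\Theta-\Delta e_j$, on which the algorithm evaluates the drift.
\item[\textbf{(B3)}] $1/C\le G_\theta(x,y_t)\le C$ for all $\theta,x,t$, and $G_\theta(x,y_t)$ is continuous in $\theta$, uniformly over $x$.
\item[\textbf{(B4)}] $\|H(\theta,u,\zeta)\|\le Ce^{\rho|u|^2}$ for all $\theta,u,\zeta$, for some $\rho>0$ with
\begin{equation}\label{eq:rho}
4\rho\varsigma^2<1,\qquad\varsigma^2:=\Delta\overline\sigma^2(1+\kappa^2+\dots+\kappa^{2(J-1)}).
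\end{equation}
Also, $H$ is continuous in $\theta$, uniformly over $\zeta$ and over bounded sets of $u$.
\item[\textbf{(B5)}] The function $h$ is continuous and has a unique root $\theta_\star$, which is stable in the following sense. There is a continuously differentiable $w:\Theta\to[0,\infty)$, vanishing exactly at $\theta_\star$, such that $\langle\nabla w,h\rangle<0$ on $\Theta\setminus\{\theta_\star\}$ and $\{w\le c_0\}$ is compact for some $c_0>w(\theta_0)$.
\end{itemize}

\subsubsection{Discussion of Assumptions}\label{app:disc}

The labels (A1--6) refer to \cite{jmt}. The second line of (A3).3 asks that a matrix of the form $A^\top A$ have a negative largest eigenvalue, which is impossible. We drop (A3).3 altogether. In (A4), a nonnegative quantity is bounded by $Cr\log r$ with $r=\|\theta-\theta'\|$, and this is negative for $r<1$. We allow any modulus of continuity instead, for example $Cr|\log r|$.

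With this correction, (A1) is (B1), and (A3).2, (A3).4 and (A4) give (B2). Assumption (A5) gives (B3), (A6) gives the bound with $\rho=1$ and the continuity in (B4), and (A2) gives continuity of $h$ and the unique root. Two conditions remain.

The first is the function $w$ in (B5). This is the Lyapunov condition of \cite{amp}, which \cite{ajr} meets by taking $w$ to be the negative log-likelihood. Here $h$ need not be a gradient, so the condition has to be stated. When $\Theta$ is an interval, it says only that $h$ changes sign from positive to negative at its root.

The second is \eqref{eq:rho}. The drift condition of \cite{amp} needs a square integrable bound on $H$, and \cite[Lemma A.2]{jmt} likewise restricts the exponent of its drift function. When $x+\Delta a_\theta=\kappa x$ and $\sigma=\overline\sigma I_d$, condition \eqref{eq:rho} is exactly square integrability of $e^{\rho|u|^2}$ for the Euler path. It is no restriction when the derivatives in \eqref{eq:H} grow at most polynomially in $x$, because $\rho$ can then be taken arbitrarily small.

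\subsection{Technical Results}\label{app:tech}

We assume (B1--5) and work at a single level.

\begin{lem}\label{lem:cpf}
There is an $\varepsilon\in(0,1)$ such that the following hold for all $\theta\in\Theta$.
\begin{itemize}
\item[(i)] $K_\theta$ has a unique invariant law $\pi_\theta$, and $\sup_s\|K_\theta^m(s,\cdot)-\pi_\theta\|_\tv\le(1-\varepsilon)^m$.
\item[(ii)] $\sup_s\|K_{\theta'}(s,\cdot)-K_\theta(s,\cdot)\|_\tv\to0$ as $\theta'\to\theta$.
\item[(iii)] There is a function $V$ of the path, independent of $\theta$ and bounded away from zero, such that $e^{\rho|u|^2}/V(u)\to0$ as $|u|\to\infty$, $\E[V(U_0)^2]<\infty$ and
$$
K_\theta V^2\le(1-\varepsilon/2)V^2+\varepsilon/2,\qquad\pi_\theta(V^2)\le1 .
$$
\end{itemize}
\end{lem}

\begin{proof}
(i) By (B3) and $M\ge2$, a selection picks the reference with probability at most some constant $\overline r<1$. Carry out each selection in two stages. First draw a uniform variable, and pick the reference if it falls below the probability of doing so. Otherwise pick among the free particles in proportion to their weights. Let $\mathsf E$ be the event that all these uniform variables exceed $\overline r$. It has probability $\varepsilon=(1-\overline r)^{(M-1)(T-1)+1}$. Given $\mathsf E$, the reference plays no part, so the new state has a law $\nu_\theta$ that does not depend on $s$. Thus $K_\theta(s,\cdot)\ge\varepsilon\nu_\theta$, and Doeblin's theorem gives (i).

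(ii) An iteration, clouds included, is a fixed finite sequence of Euler steps and selections. Compare the next draw under $\theta$ and $\theta'$, given the same earlier outcomes. For an Euler step the two laws are Gaussian with a common covariance. By Pinsker's inequality their distance is at most $\sqrt\Delta\sup_{x,\mu}\|a_\theta-a_{\theta'}\|/(2\underline\sigma)$, with shifted parameters for the shifted clouds. For a selection, (B3) bounds the distance by $C\sup_{x,t}|G_\theta(x,y_t)-G_{\theta'}(x,y_t)|$. Coupling the draws one after another bounds the distance in (ii) by the sum of these finitely many terms, each of which tends to zero.

(iii) Choose $\lambda\in(2\rho\varsigma^2,1/2)$, and for $k=1,\dots,J$ put
$$
r_k(u)=\frac{(\|x_k\|-\kappa\|x_{k-1}\|-C_0)_+}{\overline\sigma\sqrt\Delta},\qquad v_k(u)=\exp\Big\{\lambda\sum_{i=1}^kr_i(u)^2\Big\},\qquad v_0=1 .
$$
If $x_k$ comes from $x_{k-1}$ by an Euler step with noise $Z$, then $r_k\le\|Z\|$ by (B2), whatever the parameter and the input measure. In particular $\E[v_J(U_0)]<\infty$.

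Let $\mathbf Z$ collect all the Gaussian variables that drive the free particles in one iteration, and let $B=\E[e^{\lambda\|\mathbf Z\|^2}]<\infty$. The output $u'$ agrees with the reference $u$ up to some step $\tau\in\{0,\dots,J\}$, and its later steps are Euler steps of free particles. On $\mathsf E$ we can take $\tau=0$. If $\tau\ge k$ then $v_k(u')=v_k(u)$. If $\tau<k$ then $v_k(u')\le v_{k-1}(u)e^{\lambda\|\mathbf Z\|^2}$. Hence
$$
K_\theta v_k\le(1-\varepsilon)v_k+Bv_{k-1},\qquad k=1,\dots,J .
$$
Define $V^2=\sum_{k=1}^J(\varepsilon/(2B))^kv_k$. Summing gives $K_\theta V^2\le(1-\varepsilon)V^2+(\varepsilon/2)(1+V^2)$, which is the drift inequality. Iterating it gives $K_\theta^mV^2\le(1-\varepsilon/2)^mV^2+1$. By (i), $\pi_\theta(V^2\wedge R)\le1$ for every $R$, and so $\pi_\theta(V^2)\le1$.

Finally, iterate $\|x_k\|\le\kappa\|x_{k-1}\|+C_0+\overline\sigma\sqrt\Delta\,r_k$ and apply Cauchy-Schwarz to get $|u|\le C+\varsigma(\sum_kr_k^2)^{1/2}$. Therefore $V(u)^2\ge C^{-1}\exp\{\lambda\varsigma^{-2}(|u|-C)_+^2\}$. Since $\lambda\varsigma^{-2}>2\rho$, this proves the growth claim.
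\end{proof}

It follows that $\|H\|\le CV$, so \eqref{eq:h} is well defined. Write $V_n=V(U_n)$.

\begin{lem}\label{lem:steps}
Almost surely, $\|\widetilde\theta_n-\theta_{n-1}\|$ tends to zero and is eventually smaller than $b_n$. Moreover, there is an almost surely finite random variable $\Lambda$ such that
$$
\sum_{i<n\le j}\gamma_nV_n\le\Lambda(1+\Gamma_{i,j})\qquad\text{for all }0\le i<j .
$$
\end{lem}

\begin{proof}
The drift inequality holds for every $\theta$, so $\sup_n\E[V_n^2]<\infty$. Thus $\sum_n\{\gamma_n^2+(\gamma_n/b_n)^2\}V_n^2$ has finite mean, and the first claim follows from $\|H\|\le CV$.

By Jensen's inequality, $\E[V_n\mid\mathcal F_{n-1}]\le\phi V_{n-1}+1$ with $\phi=(1-\varepsilon/2)^{1/2}$. Put $D_n=V_n-\E[V_n\mid\mathcal F_{n-1}]$ for $n\geq1$, and $D_n=0$ for $n\le0$. Then
$$
V_n\le V_0+(1-\phi)^{-1}+\sum_{k\ge0}\phi^kD_{n-k}.
$$
By Doob's inequality, $\Lambda_k=\sup_j|\sum_{n=1}^j\gamma_nD_{n-k}|$ has mean at most $C(\sum_n\gamma_n^2)^{1/2}$, uniformly in $k$. So we may take $\Lambda=V_0+(1-\phi)^{-1}+2\sum_k\phi^k\Lambda_k$.
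\end{proof}

Call an integer interval $(i,j]$, with $i<j$, a \emph{run in} $\A\subset\Theta$ if $\theta_i,\dots,\theta_{j-1}\in\A$ and there is no reprojection at iterations $i+1,\dots,j-1$. Below, $o(1)$ is a quantity that tends to zero almost surely as $i\to\infty$, uniformly over such runs and over $n\in(i,j]$.

\begin{lem}\label{lem:avg}
Let $\A\subset\Theta$ be compact. Let $f_\theta$, $\theta\in\A$, be bounded real functions of the state, with $\theta\mapsto f_\theta$ continuous in the supremum norm. Then, on runs in $\A$,
$$
\sum_{i<n\le j}\gamma_n\big\{f_{\theta_{n-1}}(S_n)-\pi_{\theta_{n-1}}(f_{\theta_{n-1}})\big\}=o(1)\,(1+\Gamma_{i,j}).
$$
\end{lem}

\begin{proof}
Fix $m\ge1$. Put $g_\theta^k=K_\theta^kf_\theta$ for $\theta\in\A$, and $g_\theta^k=0$ otherwise. By Lemma \ref{lem:cpf}(ii) and induction on $k$, each map $\theta\mapsto g^k_\theta$ is continuous on $\A$ in the supremum norm, hence uniformly continuous. The variables
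$$
D_n^k=g^k_{\theta_{n-1}}(S_n)-g^{k+1}_{\theta_{n-1}}(S_{n-1})
$$
are bounded martingale differences, so $\sum_{n>k}\gamma_nD^k_{n-k}$ converges almost surely for each $k$.

On a run, take $n\ge i+m$, write $\vartheta=\theta_{n-1}$ and telescope:
$$
f_\vartheta(S_n)=g^m_\vartheta(S_{n-m})+\sum_{k=0}^{m-1}\big\{g^k_\vartheta(S_{n-k})-g^{k+1}_\vartheta(S_{n-k-1})\big\}.
$$
By Lemma \ref{lem:cpf}(i), the first term is within $C(1-\varepsilon)^m$ of $\pi_\vartheta(f_\vartheta)$, where $C$ does not depend on $m$. By Lemma \ref{lem:steps}, $\vartheta-\theta_{n-k-1}=o(1)$ for $k<m$, so the $k$th term of the sum is $D^k_{n-k}+o(1)$.

Multiply by $\gamma_n$ and sum over $n$. The $m$ convergent martingales contribute $o(1)$, and so do the fewer than $m$ terms with $n<i+m$. The sum in the statement is therefore at most $\{C(1-\varepsilon)^m+o(1)\}(1+\Gamma_{i,j})$ in absolute value. As $m$ is arbitrary, the lemma follows.
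\end{proof}

\begin{lem}\label{lem:desc}
Let $\A\subset\Theta\setminus\{\theta_\star\}$ be compact. There is an $\alpha>0$ such that almost surely, for every $\delta>0$, all runs $(i,j]$ in $\A$ with $i$ large enough satisfy
$$
w(\widetilde\theta_j)\le w(\theta_i)+\delta-\alpha\Gamma_{i,j}.
$$
\end{lem}

\begin{proof}
Let $F_\theta(s)=\langle\nabla w(\theta),H(\theta,s)\rangle$. By (B5), there is an $\alpha>0$ with $\pi_\theta(F_\theta)\le-2\alpha$ on $\A$. For $R\in\mathbb N$, the truncation $f^R_\theta=F_\theta\mathbb I\{|u|\le R\}$ satisfies the hypotheses of Lemma \ref{lem:avg}, by (B4). Lemma \ref{lem:cpf}(iii) gives constants $\omega_R\to0$ such that $|F_\theta-f^R_\theta|\le\omega_RV$ for $\theta\in\A$. Hence $\pi_\theta(f_\theta^R)\le-2\alpha+\omega_R$.

The proposed steps tend to zero, and $\nabla w$ is uniformly continuous on a compact neighbourhood of $\A$ in $\Theta$. The mean value theorem thus gives, on a run with $i$ large,
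$$
w(\widetilde\theta_n)-w(\theta_{n-1})\le\gamma_n\big\{f^R_{\theta_{n-1}}(S_n)+(\omega_R+o(1))V_n\big\}.
$$
Sum over $i<n\le j$, noting that $\widetilde\theta_n=\theta_n$ for $n<j$. Lemmas \ref{lem:steps} and \ref{lem:avg} yield
$$
w(\widetilde\theta_j)-w(\theta_i)\le-2\alpha\Gamma_{i,j}+\big\{(1+\Lambda)\omega_R+o(1)\big\}(1+\Gamma_{i,j}).
$$
Almost surely this holds for every $R\in\mathbb N$. Choose $R$ with $(1+\Lambda)\omega_R<\min\{\alpha,\delta\}$.
\end{proof}

\begin{prop}\label{prop:conv}
Almost surely, there are finitely many reprojections and $\theta_n\to\theta_\star$.
\end{prop}

\begin{proof}
Work on the almost sure event where Lemma \ref{lem:steps} holds and Lemma \ref{lem:desc} holds for all the sets $\Theta_q\cap\{w\ge1/q\}$, $q\geq1$. There Lemma \ref{lem:desc} holds for every compact subset of $\Theta\setminus\{\theta_\star\}$. We claim that, for compact $\A\subset\Theta$ and $0<c<c'$, every run $(n,j]$ in $\A$ with $n$ large enough satisfies
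\begin{equation}\label{eq:trap}
w(\theta_n)\le c\quad\Longrightarrow\quad w(\widetilde\theta_j)\le c' .
\end{equation}
Indeed, let $i-1$ be the last index in $[n,j)$ with $w(\theta_{i-1})\le c$. Since the steps tend to zero, $w(\widetilde\theta_i)\le(c+c')/2$. If $i=j$ we are done. Otherwise $(i,j]$ is a run in $\A\cap\{w\ge c\}$, and Lemma \ref{lem:desc} applies with $\delta=(c'-c)/2$.

Suppose that there are infinitely many reprojections. Take $\A=\{w\le c_0\}$, $c\in(w(\theta_0),c_0)$ and $c'=c_0$. Choose a reprojection time $n$ so late that \eqref{eq:trap} applies, the active set contains $\A$, and all later steps pass the test against $b_j$. Then $\theta_n=\theta_0$, so $(n,n+1]$ is a run in $\A$. Whenever $(n,j]$ is a run in $\A$, \eqref{eq:trap} shows that $\widetilde\theta_j$ lies in $\A$. It is therefore accepted, and $(n,j+1]$ is a run in $\A$. So no further reprojection occurs, a contradiction.

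The iterates thus stay in one compact set $\Theta_q$, and every sufficiently late interval is a run in it. Fix $c>0$. Since $w\ge0$ and $\sum_n\gamma_n=\infty$, Lemma \ref{lem:desc} prevents them from remaining in $\Theta_q\cap\{w\ge c\}$ forever. So $w(\theta_n)<c$ infinitely often, and \eqref{eq:trap} gives $\limsup_nw(\theta_n)\le2c$. Hence $w(\theta_n)\to0$, and $\theta_n\to\theta_\star$ by compactness.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{app:proof}

\begin{proof}
The almost sure convergence is Proposition \ref{prop:conv} at level $L$. All iterates lie in the bounded set $\Theta$, and the law of $\theta^{l,n}$ is the same in every procedure that produces it. Summing first over $l$ therefore gives
$$
\PP_P(p)\,\E[\widehat\theta_\star\mid p]=\E[\theta^{L,T_p}]-\E[\theta^{L,T_{p-1}}].
$$
The sum over $p\le\overline p$ equals $\E[\theta^{L,T_{\overline p}}]$, which tends to $\theta_\star^L$ by bounded convergence. This proves \eqref{eq:main}.

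If (B1--5) hold at every level, then $\E\|\theta^{l,n}-\theta_\star^l\|\to0$ for each $l\le L$. By the triangle inequality,
$$
\E\|\widehat\theta_\star\|\le C+4\sum_{l=0}^L\sum_{p=0}^\infty\E\|\theta^{l,T_p}-\theta_\star^l\|,
$$
which is finite when $T_p$ grows sufficiently fast.
\end{proof}

\subsection{Variants and Examples}\label{app:ex}

\begin{rem}\label{rem:own}
Let every particle of the CPF, the reference included, carry its own cloud. This cloud supplies the particle's inputs and is copied with it at a selection. The result is the standard CPF for the Markov chain of (particle, cloud) pairs. Such a filter leaves invariant the law of the chain reweighted by the product of the weights \cite{adh,alv}. So the path marginal of $\pi_\theta$ is exactly $\overline\pi_\theta$. The proof of Lemma \ref{lem:cpf} applies word for word, and the rest of the argument uses the kernel only through that lemma. For this variant, Theorem \ref{thm} thus holds with the root defined through $\overline\pi_\theta$.
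\end{rem}

\begin{rem}
In the reprojection of \cite[(4.1)]{cjmt}, the active set at iteration $n$ is $\Theta_n$. Our proof that reprojections stop is unchanged, but the iterates are no longer confined to a compact set. The theorem holds for this rule if the hypotheses hold up to the boundary, in the following sense. The continuity in (B2--4) is uniform in $\theta$, the function $w$ extends to $\R^{d_\theta}$ with a bounded and uniformly continuous gradient, and $\langle\nabla w,h\rangle$ is bounded away from zero on each $\Theta\cap\{w\ge c\}$, $c>0$. These are the only consequences of compactness used in Lemmas \ref{lem:avg} and \ref{lem:desc}. The last paragraph of the proof of Proposition \ref{prop:conv} then applies with $\Theta$ in place of $\Theta_q$.
\end{rem}

In the examples, $d=d_\theta=1$, $\Theta=(-1,1)$, $x_0=0$ and $\sigma=1$.

\begin{exam}[A unique root is not enough]\label{ex:stab}
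Take $T=2$ and $a_\theta=-x$. Let the observations be standard Cauchy with centre $\theta$, whatever the signal, and let $(y_1,y_2)=(2,-2)$. Then (B1--4) hold, and at every level
$$
H=h=\frac{4\theta(3-\theta^2)}{\theta^4-6\theta^2+25}.
$$
This function is smooth and its only root in $\Theta$ is $0$. It is positive on $(0,1)$, so from $\theta_0=1/2$ every iterate is at least $1/2$. So is every partial sum in \eqref{eq:main}.
\end{exam}

\begin{exam}[The assumptions are satisfiable, and integrability can fail]\label{ex:int}
Take $L=0$, $T=1$ and $a_\theta=\theta-x$. Let the observation be $\mathcal N(\theta,1)$, whatever the signal, and let $y_1=0$. Then $H=x_1-2\theta$, and $x_1\sim\mathcal N(\theta,1)$ under $\pi_\theta$. Hence $h=-\theta$, and (B1--5) hold with $w=\theta^2$. Proposition \ref{prop:conv} and Lemma \ref{lem:avg}, with $f_\theta=\min\{1,|H(\theta,\cdot)|\}$, show that $\sum_n|\theta_n-\theta_{n-1}|=\infty$ almost surely. For $T_p=p+1$ this gives $\E|\widehat\theta_\star|\ge\sum_{n\ge2}\E|\theta_n-\theta_{n-1}|=\infty$.
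\end{exam}

\begin{exam}[With a shared cloud the smoother need not be invariant]\label{ex:inv}
Take $l=T=1$ and $a_\theta(x,\mu)=\mu(\tanh)-x$. Let $G=G_\theta(\cdot,y_1)$ be strictly increasing and satisfy (B3). Let $\psi$ be the conditional mean, given the cloud, of $G$ at the endpoint of a free particle. It is a strictly increasing function of the cloud's mean of $\tanh$ at time $1/2$, so it is not almost surely constant. Evaluating $1/G$ at the endpoint of the path, we have $\overline\pi_\theta(1/G)=1/\E[\psi]$. On the other hand, if $G_1,\dots,G_M$ are the final weights, then
$$
K_\theta(1/G)(s)=\E\Big[\frac{M}{G_1+\dots+G_M}\Big]\longrightarrow\E[1/\psi]>1/\E[\psi]\qquad(M\to\infty),
$$
uniformly in $s$. So $\overline\pi_\theta$ is not invariant when $M$ is large.
\end{exam}

\end{document}
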